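\documentclass[aps,prx,twocolumn,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\prob}{\operatorname{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rhoid}{\rho_{id}}
\newcommand{\gn}{\lVert g\rVert_1}

\begin{document}

\title{Error Mitigated Classical Shadows from a Single Markov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combining classical shadows with Probabilistic Error Cancellation (PEC) lets a noisy quantum computer predict many properties of an ideal state. Jnane, Steinberg, Cai, Nguyen and Koczor proved that these PEC shadows are unbiased, and that their sample complexity is that of conventional shadows multiplied by the squared quasiprobability norm $\gn^2$. Their proof quotes a concentration inequality for the median of means, which is usually derived from Chebyshev's inequality and a binomial tail bound. We give a self-contained proof for the same estimator, with the same constants, that needs neither tool. Its entire statistical content is Markov's inequality, applied once to an explicit polynomial in the batch errors. We also rederive their guarantee for non-linear properties of degree $m$ without quoting the variance formula for U-statistics, and lower its overhead from $\gn^{2m}$ to $\gn^2$.
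\end{abstract}

\maketitle

\section{Introduction}

Anyone who extracts information from a present-day quantum computer faces two obstacles: the gates are noisy, and every circuit run returns only one random bitstring. Probabilistic Error Cancellation (PEC) deals with the first by writing the ideal circuit as a signed combination of noisy ones~\cite{temme,endo}. Classical shadows deal with the second by reusing one record of randomised measurements for many observables~\cite{huang}.

Jnane \emph{et al.}~\cite{jnane} joined the two methods. Their main result says that PEC shadows are unbiased for the ideal state $\rhoid$, and that a median of means over
\begin{equation}\label{eq:main}
N_s=32\,\epsilon^{-2}\log(M/\delta)\,\gn^2\max_j\lVert O_j\rVert_E^2
\end{equation}
shots predicts $M$ ideal expected values $\tr[O_j\rhoid]$ to accuracy $\epsilon$ with probability at least $1-\delta$. Here $\gn$ is the quasiprobability norm and $\lVert\cdot\rVert_E$ is the shadow norm.

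Their proof computes two moments of a snapshot and then quotes the concentration inequality for the median of means~\cite{nemirovsky,jerrum,alon}. The proofs of that inequality known to us share one plan~\cite{jerrum,niemiro,devroye,lugosi}. Chebyshev's inequality bounds the probability that a batch is inaccurate. The number of inaccurate batches is then controlled by a binomial tail bound, which needs its own proof. A union bound over the observables finally gives \cref{eq:main}.

In the present work we replace this chain by one expectation value. If $x_{jr}$ is the error of batch $r$ for observable $j$, in units of $\epsilon$, we consider the polynomial
\begin{equation}\label{eq:W}
W=\sum_{j=1}^{M}\prod_{r=1}^{K}\bigl(1+2x_{jr}^2\bigr).
\end{equation}
Its mean is at most $M(3/2)^K$, because the $K$ batches are independent. Its value is at least $3^{K/2}$ whenever some median is inaccurate. The ratio of these two numbers bounds the failure probability and yields \cref{eq:main}.

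We fix notation in \cref{sec:prelim}, state the protocol and its guarantees in \cref{sec:pec}, and compare with earlier arguments in \cref{sec:concl}. The complete proof of the main result is \cref{app:main}, and it relies on no cited result. \cref{app:further} treats non-linear properties and Pauli measurements, and is not needed for the main result.

\section{Preliminaries: classical shadows\label{sec:prelim}}

As in Refs.~\cite{nguyen,jnane}, we describe a shadow protocol by a generalised measurement $E=\{E_l\}$, that is, a finite family of positive operators that sum to $\openone$. The label $l$ records both the random basis and the observed bitstring, and it occurs with probability $\tr[\rho E_l]$ in the state $\rho$. Known readout errors can be included in the $E_l$.

We assume that the $E_l$ span the Hermitian operators. The linear map
\begin{equation*}
C_E(X)=\sum_l\tr[XE_l]\,E_l
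\end{equation*}
is then invertible on them, since $\tr[XC_E(X)]=\sum_l\tr[XE_l]^2>0$ for Hermitian $X\neq0$. The \emph{conventional snapshot} of outcome $l$ is $\hat\rho_l=C_E^{-1}(E_l)$. The \emph{shadow norm} of an observable $O$ is defined by
\begin{equation}\label{eq:norm}
\lVert O\rVert_E^2=\lVert\Gamma_O\rVert_\infty,
\qquad
\Gamma_O=\sum_l\tr[O\hat\rho_l]^2E_l .
\end{equation}
For every state $\rho$, these definitions give
\begin{align}
\sum_l\tr[\rho E_l]\,\hat\rho_l&=C_E^{-1}(C_E(\rho))=\rho,\label{eq:first}\\
\sum_l\tr[\rho E_l]\tr[O\hat\rho_l]^2&=\tr[\rho\,\Gamma_O]\le\lVert O\rVert_E^2.\label{eq:second}
\end{align}

\section{Probabilistic error cancelled shadows\label{sec:pec}}

\subsection{Probabilistic error cancellation}

Let an ideal circuit $\mathcal U_{circ}$ prepare the state $\rhoid=\mathcal U_{circ}(|0\rangle\langle0|)$. Like Ref.~\cite{jnane}, we assume that the noise has been learned, so that the following data are available.

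\begin{definition}\label{def:qpd}
A quasiprobability decomposition is a finite expansion $\mathcal U_{circ}=\sum_kg_k\mathcal G_k$ with real coefficients $g_k$ and executable quantum channels $\mathcal G_k$. We write $\gn=\sum_k|g_k|$ and $p(k)=|g_k|/\gn$.
\end{definition}

The circuit variant $k$ prepares the state $\rho_k=\mathcal G_k(|0\rangle\langle0|)$. All that we use about the circuits is the identity $\sum_kg_k\rho_k=\rhoid$. Taking its trace shows that $\gn\ge1$.

\subsection{Details of the protocol}

The protocol of Ref.~\cite{jnane} consists of independent shots of the following kind.
\begin{itemize}
\item Draw $k$ with probability $p(k)$ and prepare $\rho_k$.
\item Measure $E$ and call the outcome $l$.
\item Output the \emph{PEC snapshot} $\hat\rho_{id}=\gn\sign(g_k)\,\hat\rho_l$.
\end{itemize}
The first half of the main result describes a single shot. It comprises Theorem~1 and the variance bound in Lemma~2 of Ref.~\cite{jnane}.

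\begin{theorem}[PEC shadows]\label{thm:moments}
The PEC snapshot satisfies $\E[\hat\rho_{id}]=\rhoid$. For every observable $O$,
\begin{equation*}
\var\bigl[\tr[O\hat\rho_{id}]\bigr]\le\gn^2\,\lVert O\rVert_E^2 .
\end{equation*}
\end{theorem}

Once $k$ is fixed, a shot is an ordinary shadow measurement of $\rho_k$. Both claims therefore follow by averaging \cref{eq:first,eq:second} over $k$, as we do in \cref{app:moments}.

\subsection{Rigorous performance guarantees}

Let $O_1,\dots,O_M$ be observables with ideal expected values $\mu_j=\tr[O_j\rhoid]$. Divide $N_s=nK$ shots into $K$ batches of size $n$, and let $\hat\mu_{jr}$ be the average of $\tr[O_j\hat\rho_{id}]$ over batch $r$. The prediction $\hat\mu_j$ is a median of $\hat\mu_{j1},\dots,\hat\mu_{jK}$. By this we mean that at least $K/2$ of these numbers are $\ge\hat\mu_j$ and at least $K/2$ are $\le\hat\mu_j$, which covers the usual conventions for even $K$. Logarithms are natural.

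\begin{theorem}[sample complexity of linear properties]\label{thm:main}
Let $\epsilon>0$ and $0<\delta\le1$, and let $n$ and $K$ be positive integers with
\begin{equation*}
n\ge\frac{4\gn^2}{\epsilon^2}\max_j\lVert O_j\rVert_E^2,
\qquad
K\ge8\log\frac M\delta .
\end{equation*}
Then
\begin{equation}\label{eq:failure}
\prob\Bigl[\max_j|\hat\mu_j-\mu_j|\ge\epsilon\Bigr]\le M\Bigl(\frac34\Bigr)^{K/2}\le\delta .
\end{equation}
\end{theorem}

This is Theorem~2 of Ref.~\cite{jnane}, stated formally there as Theorem~4. The two thresholds are the ones given there, and their product is \cref{eq:main}. We have only made the rounding to integers explicit. The proof, via \cref{eq:W}, is in \cref{app:linear}. For Pauli basis measurements and $q$-local Pauli strings one has $\lVert O_j\rVert_E^2=3^q$, see \cref{app:pauli}.

We finally turn to properties of degree $m$. These have the form $\tr[A\rhoid^{\otimes m}]$ with $A$ Hermitian. For example, $\tr[O\rhoid^m]$ is obtained by taking the Hermitian part of the product of $O\otimes\openone^{\otimes(m-1)}$ with the cyclic shift of the $m$ copies. We define $\Gamma_A$ and $\lVert A\rVert_E$ by \cref{eq:norm}, with the effects $E_{l_1}\otimes\dots\otimes E_{l_m}$ and the snapshots $\hat\rho_{l_1}\otimes\dots\otimes\hat\rho_{l_m}$.

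Given $n\ge m$ independent PEC snapshots $R_1,\dots,R_n$, the U-statistic of $A$ is
\begin{equation*}
U=\binom nm^{-1}\sum_Ih_I,
\qquad
h_I=\tr[A\,R_{i_1}\otimes\dots\otimes R_{i_m}],
\end{equation*}
where $I=\{i_1<\dots<i_m\}$ runs over the $m$-element subsets of $\{1,\dots,n\}$.

\begin{theorem}[variance of non-linear properties]\label{thm:nonlin}
The estimator $U$ has mean $\tr[A\rhoid^{\otimes m}]$ and satisfies
\begin{align}
\var[U]&\le\lVert A\rVert_E^2\,\gn^{2m}\Bigl[1-\tbinom{n-m}{m}\big/\tbinom nm\Bigr],\label{eq:old}\\
\var[U]&\le\lVert A\rVert_E^2\Bigl[\bigl(1+m\gn^2/n\bigr)^m-1\Bigr].\label{eq:new}
\end{align}
In particular, $\var[U]\le\epsilon^2$ as soon as
\begin{equation}\label{eq:nonlin_shots}
n\ge m^2\gn^2\bigl(1+\lVert A\rVert_E^2/\epsilon^2\bigr).
\end{equation}
\end{theorem}

\Cref{eq:old} is the bound behind the sample complexity $\mathcal O(\gn^{2m}/\epsilon^2)$ in Theorem~3 of Ref.~\cite{jnane}. \Cref{eq:nonlin_shots} improves this to $\mathcal O(\gn^2/\epsilon^2)$ for fixed $A$ and $E$ and for $\epsilon\le1$. Both bounds come from one covariance estimate, proved in \cref{app:nonlin}.

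\section{Discussion and Conclusion\label{sec:concl}}

We have proved the guarantees of Ref.~\cite{jnane} for PEC shadows directly from the definitions, for every quasiprobability decomposition and every informationally complete measurement. The simplification lies mainly in \cref{thm:main}. The customary argument turns the variance of a batch into a probability, and then analyses the distribution of the number of inaccurate batches. Since each factor of $W$ is quadratic, we can use the variance as it stands, and that distribution never arises. The quoted concentration theorem is thus removed together with both ingredients of its usual proof, and the constants do not suffer.

Several parts of the argument are due to others. The protocol and the statements of \cref{thm:moments,thm:main} are those of Jnane \emph{et al.}, and \cref{eq:first,eq:second} come from Refs.~\cite{huang,nguyen}. Our proof of \cref{thm:moments} is their moment computation with the sums taken in the opposite order. This dispenses with their auxiliary channel and their maximisation over its input states, but it is not a new idea. Conditioning on the prepared state is used in the same way for drifting sources by Zambrano~\cite{zambrano}.

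The polynomial $W$ has two close relatives. First, $1+2z=3^z$ for $z\in\{0,1\}$, so with failure indicators in place of $x_{jr}^2$ the product would be the exponential weight of a Chernoff bound. Our observation is that the squared errors can be inserted directly. Second, Catoni~\cite{catoni} applies Markov's inequality to products of quadratic factors in his analysis of a softly truncated mean. We have not seen the present argument used for the median, although something this elementary may be folklore.

Other concentration results for shadows concern different estimators or different regimes. Catoni's estimator achieves a smaller constant than \cref{eq:main}, at the price of tuning the estimator to a bound on the second moment~\cite{zambrano}. Bernstein's inequality handles the plain mean, but brings in the range of the single-shot estimates~\cite{zhao}. The sharper constants for the median of means in Ref.~\cite{fu} are asymptotic. None of these gives \cref{thm:main} as stated.

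For non-linear properties, sorting covariances by the overlap of the index sets is the idea behind Hoeffding's variance formula~\cite{hoeffding}, a standard tool for shadows~\cite{huang,jnane,song}. Our direct estimate avoids the exact formula. The overhead $\gn^2$ could also be extracted from the calculation in Ref.~\cite{jnane}, by keeping the factor $\gn^{2d}$ for overlap $d$ instead of enlarging it to $\gn^{2m}$. Its practical meaning is that purities and higher moments carry the same mitigation overhead as expected values.

\appendix

\section{Proof of the main result\label{app:main}}

\subsection{Mean and variance (\texorpdfstring{\cref{thm:moments}}{Theorem 1})\label{app:moments}}

\begin{proof}[Proof of \cref{thm:moments}]
Given $k$, the outcome $l$ has probability $\tr[\rho_kE_l]$. Applying \cref{eq:first,eq:second} to $\rho_k$ and averaging over $k$, we obtain
\begin{gather*}
\E[\hat\rho_{id}]=\sum_kp(k)\gn\sign(g_k)\rho_k=\sum_kg_k\rho_k=\rhoid,\\
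\E\bigl[\tr[O\hat\rho_{id}]^2\bigr]=\gn^2\sum_kp(k)\tr[\rho_k\Gamma_O]\le\gn^2\lVert O\rVert_E^2 .
\end{gather*}
The variance is at most this second moment.
\end{proof}

\subsection{Sample complexity (\texorpdfstring{\cref{thm:main}}{Theorem 2})\label{app:linear}}

\begin{proof}[Proof of \cref{thm:main}]
Put $x_{jr}=(\hat\mu_{jr}-\mu_j)/\epsilon$ and $W=\sum_j\prod_r(1+2x_{jr}^2)$. A batch mean averages $n$ independent unbiased estimates, so \cref{thm:moments} gives
\begin{equation*}
\E[x_{jr}^2]\le\frac{\gn^2\lVert O_j\rVert_E^2}{n\epsilon^2}\le\frac14 .
\end{equation*}
The batches are independent, hence $\E[W]\le M(3/2)^K$.

Suppose that $|\hat\mu_j-\mu_j|\ge\epsilon$ for some $j$. At least $K/2$ batch means lie at or beyond the median $\hat\mu_j$, as seen from $\mu_j$, and they have $x_{jr}^2\ge1$. So at least $K/2$ factors of the $j$th product are $\ge3$. All factors in $W$ are $\ge1$, and thus $W\ge3^{K/2}$. By Markov's inequality, this has probability at most
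\begin{equation*}
\frac{M(3/2)^K}{3^{K/2}}=M\Bigl(1-\frac14\Bigr)^{K/2}\le Me^{-K/8}\le\delta.\qedhere
\end{equation*}
\end{proof}

The proof of the main result is now complete. We add two observations.

(a) The same polynomial controls the size of the largest error $\Delta=\max_j|\hat\mu_j-\mu_j|/\epsilon$. The argument about the median gives $W\ge(1+2\Delta^2)^{K/2}$ for every outcome, while $\E[W]\le3^{K/2}$. For $K\ge2$, Jensen's inequality therefore gives $1+2\E[\Delta^2]\le3$, that is,
\begin{equation*}
\E\Bigl[\max_j(\hat\mu_j-\mu_j)^2\Bigr]\le\epsilon^2 .
\end{equation*}

(b) For another batch size, suppose that $\E[x_{jr}^2]\le a$ with $0<a<1/2$, and replace the weight $2$ by $c=(1-2a)/a$. The bound on the failure probability becomes
\begin{equation*}
M\frac{(1+ca)^K}{(1+c)^{K/2}}=M\,[4a(1-a)]^{K/2}.
\end{equation*}
This is exactly what Chebyshev's inequality followed by the optimised Chernoff bound would give. The choice $a=1/8$ replaces $32$ in \cref{eq:main} by $16/\log(16/7)\approx19.35$, a known constant for the median of means~\cite{niemiro,huber}.

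\section{Proofs of further guarantees\label{app:further}}

\subsection{Non-linear properties (\texorpdfstring{\cref{thm:nonlin}}{Theorem 3})\label{app:nonlin}}

\begin{proof}[Proof of \cref{thm:nonlin}]
By independence and \cref{thm:moments}, every $h_I$ has mean $\tr[A\rhoid^{\otimes m}]$, and so does $U$. The variance of $U$ is the average of $\cov[h_I,h_J]$ over all pairs $I,J$. Disjoint pairs contribute zero. For the others we claim that
\begin{equation}\label{eq:cov}
\cov[h_I,h_J]\le\E[h_Ih_J]\le\gn^{2|I\cap J|}\lVert A\rVert_E^2 .
\end{equation}
The first inequality holds because the two means are equal.

For the second, replace each $R_i$ whose index belongs to exactly one of $I$ and $J$ by an independent conventional snapshot of $\rhoid$. Call the resulting variables $h_I'$ and $h_J'$. The product $h_Ih_J$ is linear in each replaced snapshot, and by \cref{eq:first} the replacement has the same mean $\rhoid$. Independence therefore gives $\E[h_Ih_J]=\E[h_I'h_J']$.

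Now condition on the circuit variants of the shots in $I\cap J$. Then $h_I'$ equals $\pm\gn^{|I\cap J|}\tr[A\,\hat\rho_{l_1}\otimes\dots\otimes\hat\rho_{l_m}]$, where the outcomes come from independent measurements of certain states $\sigma_1,\dots,\sigma_m$. As in \cref{eq:second}, this trace has second moment
\begin{equation*}
\tr[(\sigma_1\otimes\dots\otimes\sigma_m)\Gamma_A]\le\lVert A\rVert_E^2 .
\end{equation*}
Hence $\E[(h_I')^2]\le\gn^{2|I\cap J|}\lVert A\rVert_E^2$. The same holds for $J$, and the Cauchy--Schwarz inequality proves \cref{eq:cov}.

The average of the overlap bound over a uniformly random $J$ is the same for every $I$. Fixing one $I$, we get
\begin{equation*}
\var[U]\le\lVert A\rVert_E^2\sum_{\emptyset\ne S\subseteq I}\gn^{2|S|}\prob[I\cap J=S].
\end{equation*}
The probabilities in this sum add up to $1-\binom{n-m}m/\binom nm$, so $\gn^{2|S|}\le\gn^{2m}$ gives \cref{eq:old}. Alternatively, we can use
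\begin{equation*}
\prob[I\cap J=S]\le\prob[S\subseteq J]=\prod_{t=0}^{|S|-1}\frac{m-t}{n-t}\le\Bigl(\frac mn\Bigr)^{|S|},
\end{equation*}
and the binomial theorem gives \cref{eq:new}.

For the last claim we may assume $\lVert A\rVert_E>0$. Put $y=m^2\gn^2/n$. \Cref{eq:nonlin_shots} says that $y\le\epsilon^2/(\epsilon^2+\lVert A\rVert_E^2)<1$. The bracket in \cref{eq:new} is then at most $e^y-1\le y/(1-y)\le\epsilon^2/\lVert A\rVert_E^2$.
\end{proof}

The argument with $W$ in \cref{app:linear} needs only independent batch estimates with mean squared error at most $\epsilon^2/4$. A median of U-statistics therefore predicts $M$ properties $A_1,\dots,A_M$ of degree $m$ with the guarantee of \cref{eq:failure}, provided that $K\ge8\log(M/\delta)$ and
\begin{equation*}
n\ge m^2\gn^2\Bigl(1+4\epsilon^{-2}\max_j\lVert A_j\rVert_E^2\Bigr).
\end{equation*}

\subsection{Shadow norms\label{app:pauli}}

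For completeness we recall the norm of a Pauli string~\cite{huang,jnane}. On one qubit, a uniformly random Pauli basis measurement has the effects $E_{T,s}=(\openone+sT)/6$, with $T\in\{X,Y,Z\}$ and $s=\pm1$. We have $C_E(\openone)=\openone/3$ and $C_E(T)=T/9$, so the snapshots are $(\openone+3sT)/2$. \Cref{eq:norm} then gives $\Gamma_{\openone}=\openone$ and
\begin{equation*}
\Gamma_T=9(E_{T,+}+E_{T,-})=3\openone .
\end{equation*}
On several qubits the effects and snapshots are tensor products. A Pauli string $P$ with $q$ non-identity factors thus has $\Gamma_P=3^q\openone$ and $\lVert P\rVert_E^2=3^q$.

\begin{thebibliography}{99}

\bibitem{temme} K.~Temme, S.~Bravyi, and J.~M.~Gambetta, Error mitigation for short-depth quantum circuits, Phys. Rev. Lett. \textbf{119}, 180509 (2017).

\bibitem{endo} S.~Endo, S.~C.~Benjamin, and Y.~Li, Practical quantum error mitigation for near-future applications, Phys. Rev. X \textbf{8}, 031027 (2018).

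\bibitem{huang} H.-Y.~Huang, R.~Kueng, and J.~Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{jnane} H.~Jnane, J.~Steinberg, Z.~Cai, H.~C.~Nguyen, and B.~Koczor, Quantum error mitigated classical shadows, PRX Quantum \textbf{5}, 010324 (2024), arXiv:2305.04956.

\bibitem{nemirovsky} A.~S.~Nemirovsky and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization} (Wiley, 1983).

\bibitem{jerrum} M.~R.~Jerrum, L.~G.~Valiant, and V.~V.~Vazirani, Random generation of combinatorial structures from a uniform distribution, Theor. Comput. Sci. \textbf{43}, 169 (1986).

\bibitem{alon} N.~Alon, Y.~Matias, and M.~Szegedy, The space complexity of approximating the frequency moments, J. Comput. Syst. Sci. \textbf{58}, 137 (1999).

\bibitem{niemiro} W.~Niemiro and P.~Pokarowski, Fixed precision MCMC estimation by median of products of averages, J. Appl. Probab. \textbf{46}, 309 (2009).

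\bibitem{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I.~Oliveira, Sub-Gaussian mean estimators, Ann. Statist. \textbf{44}, 2695 (2016), arXiv:1509.05845.

\bibitem{lugosi} G.~Lugosi and S.~Mendelson, Mean estimation and regression under heavy-tailed distributions: A survey, Found. Comput. Math. \textbf{19}, 1145 (2019).

\bibitem{nguyen} H.~C.~Nguyen, J.~L.~B\"onsel, J.~Steinberg, and O.~G\"uhne, Optimizing shadow tomography with generalized measurements, Phys. Rev. Lett. \textbf{129}, 220502 (2022).

\bibitem{zambrano} L.~Zambrano, Classical shadows for non-i.i.d. quantum sources, arXiv:2603.05137 (2026).

\bibitem{catoni} O.~Catoni, Challenging the empirical mean and empirical variance: A deviation study, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{48}, 1148 (2012).

\bibitem{zhao} A.~Zhao, N.~C.~Rubin, and A.~Miyake, Fermionic partial tomography via classical shadows, Phys. Rev. Lett. \textbf{127}, 110504 (2021), arXiv:2010.16094.

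\bibitem{fu} W.~Fu, D.~E.~Koh, S.~T.~Goh, and J.~F.~Kong, Classical shadows with improved median-of-means estimation, arXiv:2412.03381 (2024).

\bibitem{hoeffding} W.~Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. \textbf{19}, 293 (1948).

\bibitem{song} X.~Song, Batched and complete U-statistics for trace-polynomial estimation from classical shadows, arXiv:2608.22962 (2026).

\bibitem{huber} M.~Huber, Improving Monte Carlo randomized approximation schemes, arXiv:1411.4074 (2014).

\end{thebibliography}

\end{document}
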